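# Dimension-Free Convergence of Online Flip-Flop for Kronecker Covariance Fitting

Claude

*Autonomous unpublished manuscript*

## Abstract

We study **Kronecker covariance fitting**: given a stream of random matrices or tensors, find the Kronecker product closest to their second moment in Gaussian KL divergence. KL-Shampoo attacks this problem with **online flip-flop**, which keeps one moving average per factor and whitens each new sample by the other factors. To our knowledge, no finite-time guarantee was known for this coupled recursion. We analyze it through the min–min view of moving averages that Wei et al. (2026) developed for entropic risk, and obtain three results. (i) From any initialization, with one sample per step and no Kronecker structure in the data, the last iterate converges at rate $O(\sqrt{\kappa/T})$. Here $\kappa$ is a second-order moment ratio, which is at most $3$ for every square Gaussian matrix. The bound has no other dependence on the dimensions and is polylogarithmic in the condition number. (ii) For Gaussian matrices with arbitrary covariance, we determine the dimension-free minimax risk up to universal constants. (iii) In the tensor normal model, a one-pass estimator comes within a factor $1+\epsilon$ of the oracle risk for every factor.

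## 1. Introduction

Our subject is the stochastic program

$$
\min_{\Sigma=(\Sigma_a)_{a\le k}\succ0}\;F(\Sigma):=\frac1D\,\mathbb E\Big\langle X,\Big(\bigotimes_a\Sigma_a^{-1}\Big)X\Big\rangle+\sum_{a}\frac{\log\det\Sigma_a}{d_a},\tag{1}
$$

where $X\in\mathbb R^{d_1\times\dots\times d_k}$ is a random tensor, $k\ge2$, and $D=\prod_ad_a$. The law of $X$ is available through independent samples. If the second moment $\mathbb E[XX^\top]$ of the vectorized tensor is nonsingular, then $F$ equals $\frac2D\mathrm{KL}\big(\mathcal N(0,\mathbb E XX^\top)\,\|\,\mathcal N(0,\bigotimes_a\Sigma_a)\big)$ plus a constant. We do not assume that this second moment is a Kronecker product.

Two examples motivate (1). The first is preconditioning. Shampoo (Gupta et al., 2018) approximates the second moment of a gradient matrix by a Kronecker product. KL-Shampoo (Lin et al., 2025) takes (1) as the criterion and estimates the factors by coupled moving averages. Gradient covariances need not be Kronecker products, and they are often badly conditioned.

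The second is operator scaling (Gurvits, 2004). Given matrices $A_i$, let $X=\sum_i\xi_iA_i$ with standard Gaussian $\xi_i$. The minimizers of (1) are the left and right scalings that make both $\sum_iA_iA_i^\top$ and $\sum_iA_i^\top A_i$ prescribed multiples of the identity.

The question we settle is whether the single-sample moving averages converge globally, and at what rate. The difficulty is that each average is fed by the *inverses* of the other noisy averages. Existing analyses (i) need exact expectations or a stored sample, (ii) assume a Kronecker model, or (iii) are asymptotic or pay powers of the condition number.

Our starting point is the scalar case. With one factor of size one, $X^2=e^{s}$ and $\Sigma=e^\nu$, the objective is $\mathbb E[e^{s-\nu}]+\nu$. This is the min–min form of entropic risk used by Wei et al. (2026). They treat the moving average of a normalizer as a proximal step on a jointly convex objective, run all variables on one time scale, and control the noise by a second-order moment ratio. We carry this idea to several noncommuting normalizers, with the following results.

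- We prove a last-iterate bound for online flip-flop, for tensors of any order, without projection, damping or strong convexity (Theorem 3.5).
- For Gaussian matrices of aspect ratio $\alpha$ whose solution is at distance at most $\rho$ from the identity, we show that the dimension-free minimax risk is $\Theta(\rho\sqrt{\alpha/T})$ (Theorem 4.2). Online flip-flop is within a factor $O(\sqrt\rho)$ of this risk, and a closed-form variant attains it.
- For tensor normal data, we obtain the oracle risk of each factor up to $1+\epsilon$ in one pass (Theorem 4.3).

## 2. Related Works

**Batch flip-flop.** Alternating minimization of the empirical objective is the flip-flop algorithm (Dutilleul, 1999). Wiesel (2012) showed that the objective is geodesically convex. Franks et al. (2021) proved nearly optimal error bounds for the batch maximum likelihood estimator, free of the condition number, when the data are matrix or tensor normal. Werner et al. (2008) showed that a few flip-flop steps are asymptotically efficient for matrix normal data of fixed size. Hoff et al. (2023) studied the solution of (1) for general covariances.

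**Scaling algorithms.** The polynomial bounds for operator and tensor scaling (Garg et al., 2016; Bürgisser et al., 2018) use exact marginals at each step. A commutative relative of our recursion is online Sinkhorn (Mensch & Peyré, 2020; Wang et al., 2023). The convergence proofs in those papers use growing batches.

**Moving averages and Riemannian SGD.** Lin et al. (2025) derived the recursion as a stochastic proximal method. Liu et al. (2026) analyze finite-sample factor error under an exact Kronecker Gaussian model with one factor held fixed, and evaluate the joint moving-average fit empirically. Recursive Riemannian estimators have asymptotic guarantees (Bonnabel, 2013; Zhou & Said, 2019). The finite-time bound of Zhang & Sra (2016) needs a gradient bound on the whole domain. A domain that allows a factor $\chi$ of error in each block contains a point with gradient of order $\chi^k$.

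*Table 1. Guarantees for (1). The parameter $\chi$ bounds the multiplicative error of the initial factors.*

| Method | Data | Input per step | Dependence on $\chi$ |
|---|---|---|---|
| Batch MLE (Franks et al., 2021) | Kronecker Gaussian | whole sample | none in the error |
| Scaling (Garg et al., 2016) | general | exact marginals | logarithmic |
| Riemannian SGD (Zhang & Sra, 2016) | general | one sample | polynomial |
| **Theorem 3.5** | moment ratio $\kappa$ | one sample | $\log^{3/2}\chi$ |

**Other techniques.** Our last-iterate argument adapts the moving comparator of Zamani & Glineur (2023) to geodesics. Controlling small eigenvalues by a trace potential is in the spirit of Srivastava & Vershynin (2013). The exterior multiplication maps in our lower bound are standard examples in the study of noncommutative rank (Derksen & Makam, 2018).

## 3. The Algorithm and its Convergence Analysis

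We treat a tuple $A=(A_a)$ of symmetric matrices as a block-diagonal matrix. The letters $a,b$ index blocks, and $t$ indexes time. Put

$$
\tau_a(A_a)=\frac{\operatorname{tr}A_a}{d_a},\qquad \tau(A)=\sum_a\tau_a(A_a),\qquad \|A\|^2=\tau(A^2).
$$

This norm is monotone on positive semidefinite tuples. The affine-invariant distance $\operatorname{dist}(\Sigma,U)=\|\log(U^{-1/2}\Sigma U^{-1/2})\|$ is a metric (Bhatia, 2007). With $X_{(a)}$ the mode-$a$ unfolding, define

$$
N_a(\Sigma;X)=\frac{d_a}{D}X_{(a)}\Big(\bigotimes_{b\ne a}\Sigma_b^{-1}\Big)X_{(a)}^\top,\qquad M(\Sigma;X)=\Sigma^{-1/2}N(\Sigma;X)\Sigma^{-1/2}.
$$

Thus $M_a=\frac{d_a}DY_{(a)}Y_{(a)}^\top$ for the whitened sample $Y=(\bigotimes_a\Sigma_a^{-1/2})X$. Bars denote expectations over $X$ at fixed $\Sigma$. We write $\Phi(\Sigma;X)$ for the single-sample version of $F$.

> **Algorithm 1 (online flip-flop).** Choose $\Sigma_1\succ0$ and step sizes $\eta_t\in(0,1)$. For $t=1,\dots,T-1$, draw $X_t$ and set
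> $$\Sigma_{t+1}=(1-\eta_t)\Sigma_t+\eta_tN(\Sigma_t;X_t).\tag{2}$$
> Return $\Sigma_T$.

For $k=2$ this is the moving-average rule underlying KL-Shampoo. Block $a$ of (2) minimizes $\Phi$ over that block, plus $\frac{1-\eta_t}{\eta_t}$ times the log-determinant divergence $\tau_a(\Sigma_a^{-1}\Sigma_{t,a}-I+\log\Sigma_a-\log\Sigma_{t,a})$. In the scalar case, (2) is the update of Wei et al. (2026) with step size proportional to $e^{-\nu}$.

### 3.1 Convergence Analysis

We use a matrix version of their moment ratio.

**Assumption 3.1.** $X$ has finite fourth moments, and there is $\kappa\ge1$ such that
$$\|\mathbb E[M(\Sigma;X)^2]\|\le\kappa\,\|\bar M(\Sigma)^2\|\quad\text{for all }\Sigma\succ0.$$

Section 4.1 verifies this assumption for several families. The analysis has three ingredients, all proved in Appendix A. The first is the known joint convexity along geodesics.

**Lemma 3.2.** Let $U_\theta=\Sigma^{1/2}e^{-\theta S}\Sigma^{1/2}$ with $S$ symmetric. Then $\theta\mapsto F(U_\theta)$ is convex, with derivative $\tau(S(\bar M(\Sigma)-I))$ at $0$. The same holds for $\Phi$ with $M$ in place of $\bar M$.

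The second bounds the effect of a moving-average step on the distance. The step may be arbitrarily large and need not commute with $S$.

**Lemma 3.3.** Let $U=\Sigma^{1/2}e^{-S}\Sigma^{1/2}$ and $\Sigma'=\Sigma^{1/2}(I+H)\Sigma^{1/2}$, where $H\succ-I$. Then
$$
\tfrac12\operatorname{dist}^2(\Sigma',U)\le\tfrac12\|S\|^2+\tau(SH)+\tau\big(\log(I+e^{-S})\,H^2(I+H)^{-1}\big).
$$

The third shows that the recursion limits its own noise. It replaces the bounded-range assumption of the scalar theory. Let $\Psi(\Sigma)=\tau(\bar M(\Sigma)^4)$.

**Lemma 3.4.** Under Assumption 3.1, if $\eta_t\le1/(32k\kappa)$ for all $t$, then
$$\mathbb E\,\Psi(\Sigma_t)\le e^{-k\sum_{s<t}\eta_s}\,\Psi(\Sigma_1)+153k^5.$$

To state the result, set
$$
W=13\kappa k^{5/2},\qquad L=1+\log\max\{1,\lambda_{\max}(\bar M(\Sigma_1))\},\qquad\Gamma_t=\sum_{s=t}^T\eta_s .
$$

**Theorem 3.5.** Suppose Assumption 3.1 holds, $0<\eta_t\le1/(32k\kappa)$ for $t\le T$, and $\Gamma_1\ge4L$. For every $U\succ0$ and every $R\ge\operatorname{dist}(\Sigma_1,U)+7\sqrt k\,L$,
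$$
\mathbb EF(\Sigma_T)-F(U)\le\frac{R^2}{\Gamma_1}+\sqrt k\,W\Big(\frac{\eta_T}2+\sum_{t<T}\frac{\eta_t^2}{\Gamma_{t+1}}\Big)+\frac{W^2}2\sum_{t<T}\eta_t^3 .\tag{3}
$$

**Corollary 3.6.** Under Assumption 3.1, take $U,R$ as above and $T\ge WR$. Set $\eta_t=\eta\,(T+1-t)/T$ with $\eta=\sqrt{R/(WT)}$. Then
$$
\mathbb EF(\Sigma_T)-F(U)\le12\,k^{5/4}R^{3/2}\sqrt{\kappa/T}.
$$

**Remark:** No minimizer needs to exist. If one does, and $\chi^{-1}\Sigma_1\preceq\Sigma_*\preceq\chi\Sigma_1$, then
$$\bar N(\Sigma_1)\preceq\chi^{k-1}\bar N(\Sigma_*)=\chi^{k-1}\Sigma_*\preceq\chi^k\Sigma_1.$$
Hence $R=O(k^{3/2}(1+\log\chi))$ is admissible. For a constant step $\eta$, the right side of (3) is at most
$$\frac{R^2}{\eta T}+\sqrt kW\eta(2+\log T)+\frac12W^2\eta^3T.$$

**Remark:** A small gap means good whitening. Minimizing $F$ over block $a$ alone gives
$$
\tau_a(\bar M_a-I-\log\bar M_a)\le F(\Sigma)-\inf F\qquad\text{for every }a.\tag{4}
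$$

## 4. Analysis of the Convergence Bound

Three questions remain: whether $\kappa$ hides the dimension, whether the rate can be improved, and what happens when the Kronecker model is correct. Appendices B and C contain the proofs.

### 4.1 Analysis of the Moment Ratio

Let $\alpha\ge1$ be the ratio of the largest $d_a$ to the second largest.

**Proposition 4.1.** Assumption 3.1 holds in each of the following cases.

1. $k=2$ and $X$ is Gaussian with any mean and covariance, with $\kappa=1+2\alpha$.
2. $X\sim\mathcal N(0,\bigotimes_a\Sigma_{*,a})$, with $\kappa=2+\sqrt k\,\alpha$.
3. $\mathbb E\langle X,u\rangle^4\le\beta(\mathbb E\langle X,u\rangle^2)^2$ for some $\beta\ge1$ and all rank-one tensors $u$, with $\kappa=\beta\max_ad_a$.

**Remark:** For square Gaussian matrices, $O(R^3/\epsilon^2)$ samples therefore give expected gap $\epsilon$ in every dimension. In operator scaling, each step needs one random combination of the $A_i$ and a constant number of matrix products and inversions.

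### 4.2 The Minimax Rate for Gaussian Matrices

Let $\mathcal G(\alpha,\rho)$ contain all Gaussian laws on matrices, of any size, with three properties: the aspect ratio is at most $\alpha$, $\bar M(I)\preceq2I$, and $F$ has a minimizer within distance $\rho$ of $I$. On this class Corollary 3.6 gives $O(\rho^{3/2}\sqrt{\alpha/T})$.

The factor $\sqrt\rho$ can be removed by letting each sample act through infinitely many infinitesimal steps of (2). For $k=2$ this flow has a closed form. With $\lambda_a=d_a/(d_1+d_2)$, it is

$$
\Sigma_{t+1,a}=e^{-\eta_t}\,\Sigma_{t,a}^{1/2}\Big(I+\frac{e^{2\eta_t}-1}{2\lambda_a}M_a(\Sigma_t;X_t)\Big)^{\lambda_a}\Sigma_{t,a}^{1/2}.\tag{5}
$$

**Theorem 4.2.** There is a universal constant $C$ such that, for every integer $\alpha\ge1$, every $\rho\ge1$ and every $T\ge C\alpha\rho^2$,
$$
\frac{\rho}{576}\sqrt{\frac\alpha T}\le\inf_{\widehat\Sigma}\sup_{\mathcal G(\alpha,\rho)}\mathbb E\big[F(\widehat\Sigma)-\min F\big]\le C\rho\sqrt{\frac\alpha T}.
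$$
The infimum is over all estimators that use $T$ samples, with unlimited memory and computation. Update (5) attains the upper bound.

**Remark:** The hard instances have dimension exponential in $\sqrt{T/\alpha}$. The theorem excludes a faster dimension-free rate. It does not exclude faster rates with dimension-dependent constants.

### 4.3 Comparison with an Oracle in the Tensor Normal Model

Let $X\sim\mathcal N(0,\bigotimes_a\Sigma_{*,a})$. An oracle that knows all factors except the $a$-th sees $D/d_a$ independent Gaussian vectors per sample. From $n$ samples, its sample covariance has relative squared error $d_a(d_a+1)/(nD)$ in the $\tau_a$-norm.

Our estimator runs Corollary 3.6 with $U=\Sigma_*$ and horizon $T_0$. It then freezes the factors and returns the average $\widehat\Sigma$ of $N(\Sigma_{T_0};X)$ over $n$ further samples. It stores $O(\sum_ad_a^2)$ numbers between samples.

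**Theorem 4.3.** Let $\epsilon,\delta\in(0,1)$ and $T_0\ge C_k\alpha R^3/(\epsilon\delta)^4$, where $C_k$ depends only on $k$. With probability at least $1-\delta$ over the first stage, there are scalars $c_a>0$, depending only on that stage, such that for all $a$ and $n$,
$$
\mathbb E\Big[\tau_a\Big(\big(c_a^{-1}\Sigma_{*,a}^{-1/2}\widehat\Sigma_a\Sigma_{*,a}^{-1/2}-I\big)^2\Big)\,\Big|\,\Sigma_{T_0}\Big]\le(1+\epsilon)\frac{d_a(d_a+1)}{nD}.
$$

The scalars appear because individual factors are identifiable only up to scale.

## 5. Conclusion and Discussion

Online flip-flop converges globally with one sample per step, whether or not the data have Kronecker structure. For Gaussian matrices its dependence on the sample size and aspect ratio is the best possible among dimension-free bounds. Update (5) is also optimal in the distance to the solution.

Our results are theoretical and concern a fixed distribution. They do not cover the drifting gradients or stale eigenbases of a full KL-Shampoo implementation. We have not optimized the powers of $k$, and we leave open the minimax rate when the dimension is polynomial in $T$.

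## A. Proofs of Results in Section 3.1

We use two standard trace inequalities. Klein's inequality states that $\operatorname{tr}g(B)\le\operatorname{tr}[g(A)+g'(A)(B-A)]$ for $A,B\succ0$ and $g$ concave and differentiable. The Araki–Lieb–Thirring inequality (Araki, 1990) gives $\operatorname{tr}(AB)^4\le\operatorname{tr}(A^4B^4)$ for $A,B\succeq0$.

### A.1 Geometry of One Step

**Proof of Lemma 3.2.** Let $S^\oplus=\sum_aI\otimes\dots\otimes S_a\otimes\dots\otimes I$. Then
$$\Phi(U_\theta;X)=\tfrac1D\langle Y,e^{\theta S^\oplus}Y\rangle-\theta\tau(S)+\tau(\log\Sigma).$$
The first term is a nonnegative combination of exponentials in $\theta$. Its derivative at $0$ is $\frac1D\langle Y,S^\oplus Y\rangle=\tau(SM)$. Taking expectations gives the claim for $F$. ∎

**Proof of Lemma 3.3.** Let $g(x)=\int_0^x\frac{\log(1+u)}u\,du$. The integrand decreases, so $g$ is concave. The derivative of $g(e^s)+g(e^{-s})$ is $s$. This gives the classical dilogarithm identity
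$$\tfrac12\log^2x=g(x)+g(1/x)-2g(1).$$
Put $A=e^S$ and $B=A^{1/2}(I+H)A^{1/2}$. Since $B$ is similar to $U^{-1}\Sigma'$, we have $\operatorname{dist}^2(\Sigma',U)=\tau(\log^2B)$. Klein's inequality, applied to $(A,B)$ and to $(A^{-1},B^{-1})$, gives
$$
\begin{aligned}
\tau(g(B))-\tau(g(A))&\le\tau\big(\log(I+e^S)H\big),\\
\tau(g(B^{-1}))-\tau(g(A^{-1}))&\le\tau\big(\log(I+e^{-S})((I+H)^{-1}-I)\big).
\end{aligned}
$$
Add the two lines. Then use $(I+H)^{-1}-I=-H+H^2(I+H)^{-1}$ and $\log(I+e^S)-\log(I+e^{-S})=S$. ∎

### A.2 The Self-Bounding Property

The next lemma covers both (2) and (5). Operations involving $\lambda=(\lambda_a)$ are blockwise.

**Lemma A.1.** Fix $\Sigma$, and write $M=M(\Sigma;X)$ and $\Psi=\Psi(\Sigma)$. Let $\lambda_a\in(0,1]$, $\kappa\ge1$ and $0<\eta\le1/(32k\kappa)$. Suppose that $\|\mathbb E[M^2/\lambda]\|\le\kappa\sqrt\Psi$ and
$$\Sigma'\succeq(1-\eta)\,\Sigma^{1/2}(I+\eta M/\lambda)^{\lambda}\,\Sigma^{1/2}.$$
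Then $\mathbb E\Psi(\Sigma')\le e^{-k\eta}\Psi+153k^5(1-e^{-k\eta})$.

*Proof.* Let $J=(I+\eta M/\lambda)^{-\lambda}\preceq I$. Since $\Sigma'\succeq(1-\eta)\Sigma$, we have $\bar N(\Sigma')\preceq(1-\eta)^{-(k-1)}\bar N(\Sigma)$. Also $\Sigma'^{-1}\preceq(1-\eta)^{-1}\Sigma^{-1/2}J\Sigma^{-1/2}$. The ordered eigenvalues of a product of two positive semidefinite matrices are monotone in each factor. Hence
$$
\Psi(\Sigma')\le(1-\eta)^{-4k}\tau\big((J\bar M)^4\big)\le e^{5k\eta}\,\tau(\bar M^4J^4).\tag{6}
$$

For $x\ge0$ and $q>0$ we have $(1+x)^{-q}\le1-qx+\frac{q(q+1)}2x^2$. So for every $\gamma\in[0,4\eta]$,
$$
J^4\preceq\Big(I+\frac{\gamma M}{4\lambda}\Big)^{-4\lambda}\preceq I-\gamma M+\gamma^2M^2/\lambda .
$$
Evaluate $\tau(\bar M^4J^4)$ in an eigenbasis of $\bar M$. For an eigenvector with eigenvalue $\mu\ge2k$, use $\gamma=8k\eta/\mu$. For the others use $\gamma=0$. These others contribute at most $k(2k)^4=16k^5$ to $\Psi$. Therefore
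$$
\mathbb E\,\tau(\bar M^4J^4)\le\Psi-8k\eta(\Psi-16k^5)+64k^2\eta^2\,\tau\big(\bar M^2\,\mathbb E[M^2/\lambda]\big).
$$
By Cauchy–Schwarz the last trace is at most $\kappa\Psi$. The right side is thus at most $(1-6k\eta)\Psi+128k^6\eta$.

Since $k\eta\le1/32$, inequality (6) now gives $\mathbb E\Psi(\Sigma')\le e^{-k\eta}\Psi+150k^6\eta$. Finally, $k\eta\le\frac{64}{63}(1-e^{-k\eta})$. ∎

**Proof of Lemma 3.4.** Update (2) satisfies the hypotheses of Lemma A.1 with $\lambda_a=1$. Apply it conditionally at each step. ∎

### A.3 Convergence of the Last Iterate

**Proof of Theorem 3.5.** Write $\mathbb E_t$ for expectation over $X_t$ given the past. All quantities below are integrable, because $\Sigma_t\succeq2^{-t}\Sigma_1$ and $X$ has finite fourth moments.

*Step 1: the initial phase.* Let $t_0$ be the first index with $k\sum_{s<t_0}\eta_s\ge4(L-1)$. Then $k\sum_{s<t_0}\eta_s\le4L$, so $\Gamma_{t_0}\ge\Gamma_1/2$ and $t_0\le T$. Since $\Psi(\Sigma_1)\le ke^{4(L-1)}$, Lemma 3.4 gives
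$$\mathbb E\Psi(\Sigma_t)\le154k^5\qquad(t\ge t_0).\tag{7}$$

Let $\pi=\prod_{s<t_0}(1-\eta_s)\ge e^{-5L/k}$. For $s\le t_0$ we have $\Sigma_s\succeq\pi\Sigma_1$, and hence $\bar N(\Sigma_s)\preceq\pi^{1-k}e^{L-1}\Sigma_1$. By (2), the same upper bound holds for $\mathbb E\Sigma_{t_0}$.

The tuple $B=(e/\pi)\Sigma_1^{-1/2}\Sigma_{t_0}\Sigma_1^{-1/2}$ therefore satisfies $B\succeq eI$ and $\mathbb EB\preceq e^{6L}I$. The function $\log^2$ is concave and increasing on $[e,\infty)$, so $\mathbb E\|\log B\|^2\le36kL^2$. Both $\log B$ and $\log(e/\pi)\le3.5L$ are nonnegative, which gives
$$\mathbb E\operatorname{dist}^2(\Sigma_{t_0},\Sigma_1)\le(36+3.5^2)kL^2\le49kL^2.$$
By the triangle inequality, $\mathbb E\operatorname{dist}^2(\Sigma_{t_0},U)\le R^2$.

*Step 2: one step.* Let $M_t=M(\Sigma_t;X_t)$ and $W_t=\|\mathbb E_t(M_t-I)^2\|/(1-\eta_t)$. Since $(M_t-I)^2\preceq M_t^2+I$, we have
$$W_t\le\tfrac{64}{63}\big(\kappa\sqrt{\Psi(\Sigma_t)}+\sqrt k\big).$$
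By (7), $\mathbb EW_t^2\le W^2$ for $t\ge t_0$.

Let $V\succ0$ be determined by the past. Apply Lemma 3.3 with comparator $V$ and $H=\eta_t(M_t-I)\succeq-\eta_tI$. Bound the expected linear term by Lemma 3.2, and use $\|\log(I+e^{-S})\|\le\sqrt k+\|S\|$. This gives
$$
\tfrac12\mathbb E_t\operatorname{dist}^2(\Sigma_{t+1},V)\le\tfrac12\operatorname{dist}^2(\Sigma_t,V)+\eta_t\big(F(V)-F(\Sigma_t)\big)+\eta_t^2W_t\big(\sqrt k+\operatorname{dist}(\Sigma_t,V)\big).\tag{8}
$$

*Step 3: a moving comparator.* Set $V_{t_0}=U$. For $t_0\le t<T$, write $V_t=\Sigma_t^{1/2}e^{-S}\Sigma_t^{1/2}$ and define
$$\theta=\Gamma_{t+1}/\Gamma_t,\qquad V_{t+1}=\Sigma_t^{1/2}e^{-\theta S}\Sigma_t^{1/2}.$$
Let $\Delta_t=\operatorname{dist}(\Sigma_t,V_t)$ and $P_t=F(V_t)+\Delta_t^2/(2\Gamma_t)$.

Apply (8) with $V=V_{t+1}$. Since $\operatorname{dist}(\Sigma_t,V_{t+1})=\theta\Delta_t$ and $1+\eta_t/\Gamma_{t+1}=1/\theta$,
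$$
\mathbb E_tP_{t+1}\le F(\Sigma_t)+\frac{F(V_{t+1})-F(\Sigma_t)}\theta+\frac{\theta\Delta_t^2}{2\Gamma_t}+\frac{\eta_t^2W_t\Delta_t}{\Gamma_t}+\frac{\sqrt k\,\eta_t^2W_t}{\Gamma_{t+1}}.
$$
By Lemma 3.2, the first two terms sum to at most $F(V_t)$. Moreover $\theta=1-\eta_t/\Gamma_t$, and
$$\frac{\eta_t^2W_t\Delta_t}{\Gamma_t}\le\frac{\eta_t\Delta_t^2}{2\Gamma_t^2}+\frac{\eta_t^3W_t^2}2.$$
Therefore
$$
\mathbb E_tP_{t+1}\le P_t+\frac{\sqrt k\,\eta_t^2W_t}{\Gamma_{t+1}}+\frac{\eta_t^3W_t^2}2.
$$

At the last index, Lemma 3.2 and $\|\bar M(\Sigma_T)-I\|^2\le\sqrt kW_T$ give
$$F(\Sigma_T)\le F(V_T)+\Delta_T\|\bar M(\Sigma_T)-I\|\le P_T+\tfrac12\eta_T\sqrt kW_T.$$
Take expectations, sum over $t$, and use $\mathbb EP_{t_0}\le F(U)+R^2/\Gamma_1$. ∎

**Proof of Corollary 3.6.** The condition $T\ge WR$ gives $\eta\le1/W\le1/(32k\kappa)$. It also gives $\Gamma_1\ge\eta T/2\ge R/2\ge4L$.

With $j=T+1-t\ge2$, we have $\eta_t^2/\Gamma_{t+1}=\frac{2\eta j}{T(j-1)}\le\frac{4\eta}T$. So (3) is at most
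$$\frac{2R^2}{\eta T}+4\sqrt kW\eta+\frac12W^2\eta^3T\le\Big(2+\frac47+\frac12\Big)R^{3/2}\sqrt{W/T},$$
where we used $R\ge7\sqrt k$. Substitute the value of $W$. ∎

## B. Proofs of Results in Sections 4.1 and 4.3

**Proof of Proposition 4.1.** Each hypothesis is preserved by whitening, so we work with $Y$. Let $\Psi_a=\tau_a(\bar M_a^4)$ and $\Psi=\sum_a\Psi_a$.

*Case 1.* View $Y$ as a $d_a\times d_b$ matrix, so that $M_a=YY^\top/d_b$. Multiplying $Y$ by an independent random sign does not change $M$. We may thus assume $Y=\sum_i\xi_iA_i$ with independent coefficients, where $\xi_0$ is a random sign and the others are standard Gaussian.

Let $\tilde Y$ be an independent copy and $Z=Y\tilde Y^\top$. Expanding fourth moments gives
$$\mathbb E(YY^\top)^2=(\mathbb EYY^\top)^2+\mathbb EZZ^\top+\mathbb EZ^2-2(A_0A_0^\top)^2 .$$
The matrices $Z$ and $Z^\top$ have the same law, and $\mathbb E(Z-Z^\top)(Z-Z^\top)^\top\succeq0$. Hence $\mathbb EZ^2\preceq\mathbb EZZ^\top$, and
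$$
\mathbb EM_a^2\preceq\bar M_a^2+2\frac{d_a}{d_b}Q_a,\qquad Q_a:=\frac1{d_b}\mathbb E[Y\bar M_bY^\top].\tag{9}
$$

Let $(q_i,u_i)$ and $(\mu_j,v_j)$ be orthonormal eigensystems of $Q_a$ and $\bar M_b$. Put $p_{ij}=\mathbb E(u_i^\top Yv_j)^2/D$. Then $\sum_jp_{ij}=u_i^\top\bar M_au_i/d_a$ and $\sum_ip_{ij}=\mu_j/d_b$. Two applications of Hölder's inequality give
$$
\tau_a(Q_a^2)=\sum_{ij}p_{ij}q_i\mu_j\le\tau_a(Q_a^{3/2}\bar M_a)^{2/3}\Psi_b^{1/3}\le\tau_a(Q_a^2)^{1/2}\Psi_a^{1/6}\Psi_b^{1/3}.
$$
Thus $\tau_a(Q_a^2)\le\frac13\Psi_a+\frac23\Psi_b$. Summing over both modes gives $\|Q\|\le\sqrt\Psi$, and (9) proves the claim.

*Case 2.* Here $Y$ is tensor normal with factors proportional to the $\bar M_b$. Therefore
$$
M_a\overset{d}=\sum_jw_jy_jy_j^\top,\qquad y_j\overset{\text{iid}}\sim\mathcal N(0,\bar M_a),\tag{10}
$$
where the $w_j$ are the eigenvalues of $\bigotimes_{b\ne a}(\bar M_b/\operatorname{tr}\bar M_b)$. It follows that
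$$\mathbb EM_a^2=\bar M_a^2+\Big(\sum_jw_j^2\Big)\big(\bar M_a^2+\operatorname{tr}(\bar M_a)\bar M_a\big).$$

The number $z=\tau_b(\bar M_b)$ is the same for all $b$. Choose $b\ne a$ with $d_b$ largest. Then $\sum_jw_j^2\le\min\{1,\tau_b(\bar M_b^2)/(z^2d_b)\}$, so
$$\mathbb EM_a^2\preceq2\bar M_a^2+\alpha z^{-1}\tau_b(\bar M_b^2)\bar M_a.$$
Hölder's inequality gives $\tau_b(\bar M_b^2)\le z^{2/3}\Psi^{1/3}$ in every mode. The last term thus has $\tau_a$-norm at most $\alpha\sqrt\Psi$. Combining the $k$ blocks proves the claim.

*Case 3.* Both $u^\top M_au$ and $\operatorname{tr}M_a$ are sums of squares of inner products of $Y$ with rank-one tensors. By Minkowski's inequality, each has $L^2$ norm at most $\sqrt\beta$ times its mean. Since $M_a^2\preceq\operatorname{tr}(M_a)M_a$, Cauchy–Schwarz gives $\mathbb EM_a^2\preceq\beta d_a\tau_a(\bar M_a)\bar M_a$. This matrix has $\tau_a$-norm at most $\beta d_a\sqrt{\Psi_a}$. ∎

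**Proof of Theorem 4.3.** Evaluate $\bar M$ and $\bar N$ at $\Sigma_{T_0}$. In this model $\bar N_a=c_a\Sigma_{*,a}$ for a scalar $c_a>0$. Put $r_b=\tau_b(\bar M_b^2)/\tau_b(\bar M_b)^2$.

A standard Gaussian vector $g\in\mathbb R^{d_a}$ satisfies $\mathbb E(gg^\top-I)^2=(d_a+1)I$. By (10), the conditional risk is exactly
$$\frac{d_a+1}n\sum_jw_j^2=\frac{d_a(d_a+1)}{nD}\prod_{b\ne a}r_b.$$
Now $\tau_b((\bar M_b-I)^2)\ge\min_c\tau_b((c\bar M_b-I)^2)=1-1/r_b$. So the product is at most $1+\epsilon$ whenever $\|\bar M-I\|^2\le\epsilon/2$.

For $x>0$ we have $\frac{(x-1)^2}{1+x}\le2(x-1-\log x)$ and $(x-1)^2(1+x)\le2+x^4$. Cauchy–Schwarz, (4) and (7) then give
$$
\big(\mathbb E\|\bar M-I\|^2\big)^2\le2k\,(2k+154k^5)\;\mathbb E[F(\Sigma_{T_0})-F(\Sigma_*)].
$$
By Corollary 3.6 and Proposition 4.1, the right side is at most $(\epsilon\delta/2)^2$ when $C_k$ is large enough. Markov's inequality finishes the proof. ∎

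## C. A Minimax Lower Bound and a Matching Upper Bound

### C.1 The Lower Bound in Theorem 4.2

We embed the estimation of an unstructured $m\times m$ covariance in a Kronecker problem whose solution is close to the identity. Set
$$r=\lfloor\rho\sqrt{T/\alpha}\rfloor,\qquad m=(\alpha+1)r-1.$$
For $C\ge4$ we have $r\ge2$ and $3\le m\le2\alpha r\le2T/\sqrt C$.

*The instances.* Let $\Lambda^r$ be the $r$-th exterior power of $\mathbb R^m$, with its orthonormal basis indexed by $r$-subsets. Write $\Lambda^rA$ for the induced action of a matrix $A$. Put $d_1=\binom mr$ and $d_2=\binom m{r-1}$, so that $d_1/d_2=\alpha$. For $g\in\mathbb R^m$ define
$$X(g):\Lambda^{r-1}\to\Lambda^r,\qquad X(g)v=\sqrt{d_2/r}\;g\wedge v.$$
The map $g\mapsto X(g)$ is linear and injective. For invertible $A$, it satisfies $(\Lambda^rA)X(g)(\Lambda^{r-1}A)^{-1}=X(Ag)$.

Let $F_K$ be the objective for $X(g)$ with $g\sim\mathcal N(0,K)$. Counting subsets gives
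$$\sum_iX(e_i)X(e_i)^\top=d_2I,\qquad\sum_iX(e_i)^\top X(e_i)=d_1I.$$
Thus $\bar M(I)=I$ when $K=I$. By linearity in $K$, we have $\bar M(I)\preceq\lambda_{\max}(K)I$ in general.

Whitening by $\Sigma_K=(\Lambda^rK,\ \Lambda^{r-1}K^{-1})$ turns $X(g)$ into $X(K^{-1/2}g)$. So $\bar M(\Sigma_K)=I$, and Lemma 3.2 shows that $\Sigma_K$ is a minimizer. The eigenvalues of $\log\Lambda^rK$ are the sums of $r$ eigenvalues of $\log K$ with distinct indices. Hence
$$\min F_K=1+\Big(\frac rm-\frac{r-1}m\Big)\log\det K=1+\frac1m\log\det K.\tag{11}$$

*Reduction to covariance estimation.* Given any $\Sigma$, define $\Theta\succ0$ by $g^\top\Theta g=\frac mD\langle X(g),(\bigotimes_a\Sigma_a^{-1})X(g)\rangle$. Then $F_K(\Sigma)=\frac1m\operatorname{tr}(K\Theta)+\tau(\log\Sigma)$ for all $K$. Taking $K=\Theta^{-1}$ in (11) yields $\tau(\log\Sigma)\ge-\frac1m\log\det\Theta$. Consequently, for every $K$,
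$$
F_K(\Sigma)-\min F_K\ge\frac1m\big[\operatorname{tr}(K\Theta)-m-\log\det(K\Theta)\big].\tag{12}
$$

*The prior.* Let $p=m(m-1)/2$, and consider the $2^p$ symmetric sign matrices with zero diagonal. At least half have operator norm at most $c_0\sqrt m$, for a universal $c_0$ (Vershynin, 2018, Section 4.4). Draw $B$ uniformly from those that do, and set
$$K=I+\varepsilon B,\qquad\varepsilon=\frac1{4\sqrt T}.$$
For large $C$ we have $\frac12I\preceq K\preceq\frac32I$. It follows that $\|\log K\|_F^2\le4\varepsilon^2m^2$.

Multiplying one factor of $\Sigma_K$ by a scalar and dividing the other by it gives another minimizer. Choose the scalar so that the log-eigenvalues of the second factor have mean zero. Those of the first then have mean $\frac1m\operatorname{tr}\log K$, whose square is at most $\frac1m\|\log K\|_F^2$.

A sum of $j\ge1$ eigenvalues of $\log K$, drawn without replacement, has variance at most $\frac jm\|\log K\|_F^2$. The squared distance of this minimizer from $I$ is therefore at most
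$$\frac{r+(r-1)+1}m\|\log K\|_F^2\le\frac{rm}{2T}\le\frac{\alpha r^2}T\le\rho^2.$$
So every instance lies in $\mathcal G(\alpha,\rho)$.

*The Bayes risk.* Let $\bar K$ be the posterior mean of $K$. The posterior expectation of the right side of (12) is minimized at $\Theta=\bar K^{-1}$. On $\{0\prec K\preceq\frac32I\}$, the function $\log\det$ is $\frac49$-strongly concave in Frobenius norm. Every estimator thus has Bayes risk at least
$$\frac1m\mathbb E[\log\det\bar K-\log\det K]\ge\frac2{9m}\mathbb E\|K-\bar K\|_F^2=\frac{4p\varepsilon^2}{9m}\,\bar v,$$
where $\bar v$ is the expected posterior variance of $B_{ij}$, averaged over $i<j$.

Since $x-\log(1+x)\le x^2$ for $x\ge-\frac12$, the mutual information between $B$ and the data is at most
$$T\,\mathbb E\,\mathrm{KL}\big(\mathcal N(0,K)\,\|\,\mathcal N(0,I)\big)\le T\varepsilon^2p=p/16.$$
A sign with variance $v$ has entropy at most $\sqrt v\log2$. Subadditivity of entropy and Jensen's inequality give
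$$(p-1)\log2-p/16\le p\sqrt{\bar v}\,\log2.$$
As $p\ge3$, this forces $\bar v\ge\frac14$. The Bayes risk is then at least $\frac{m-1}{288T}$. Finally, $m-1\ge\alpha r\ge\frac12\rho\sqrt{\alpha T}$, which gives the stated bound. ∎

### C.2 The Upper Bound in Theorem 4.2

Run (5) from $\Sigma_1=I$, with $\eta_t=\eta(T+1-t)/T$ and $\eta=\rho/\sqrt{\alpha T}$. Take $k=2$ and $\kappa=3(1+\alpha)$. For large $C$, we have $\eta\le1/(32k\kappa)$.

*Moments.* Since $1/\lambda_a=1+d_b/d_a$, inequality (9) gives
$$\mathbb E[M^2/\lambda]\preceq(1+\alpha)(\bar M^2+2Q).$$
The right side has norm at most $\kappa\sqrt\Psi$. Update (5) also satisfies the other hypothesis of Lemma A.1, because $e^{-\eta_t}\ge1-\eta_t$ and $(e^{2\eta_t}-1)/2\ge\eta_t$. As $\Psi(I)\le32=k^5$, bound (7) holds for all $t\ge1$. So does $\mathbb EW_t^2\le W^2$.

*The flow.* Fix $t$, and let $\Sigma(s)$ be (5) with $s$ in place of $\eta_t$. Put $Z_a=I+\frac{e^{2s}-1}{2\lambda_a}M_{t,a}$, and view the whitened sample $Y$ as a $d_a\times d_b$ matrix.

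The matrices $M_{t,a}/\lambda_a$ and $M_{t,b}/\lambda_b$ are the same multiple of $YY^\top$ and $Y^\top Y$ respectively. Hence $YZ_b^{-\lambda_b}=Z_a^{\lambda_a-1}Y$, and
$$
N_a(\Sigma(s);X_t)=e^{s}\,\Sigma_{t,a}^{1/2}Z_a^{\lambda_a-1}M_{t,a}\Sigma_{t,a}^{1/2}=\dot\Sigma_a(s)+\Sigma_a(s).
$$
Thus $\dot\Sigma=\Sigma^{1/2}(M(\Sigma;X_t)-I)\Sigma^{1/2}$ along the curve. Lemma 3.3 with $H\to0$, followed by Lemma 3.2, gives for every $V\succ0$
$$
\frac d{ds}\tfrac12\operatorname{dist}^2(\Sigma(s),V)\le\Phi(V;X_t)-\Phi(\Sigma(s);X_t).
$$
Lemma 3.2 also gives
$$\Phi(\Sigma(s);X_t)\ge\Phi(\Sigma_t;X_t)-\|M_t-I\|\operatorname{dist}(\Sigma(s),\Sigma_t).$$

Combining these two inequalities with $V=\Sigma_t$ shows that $\operatorname{dist}(\Sigma(s),\Sigma_t)\le s\|M_t-I\|$. For any $V$ determined by the past, integrate over $s\in[0,\eta_t]$ and take expectations. Since $\mathbb E_t\|M_t-I\|^2\le\sqrt kW_t$,
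$$
\tfrac12\mathbb E_t\operatorname{dist}^2(\Sigma_{t+1},V)\le\tfrac12\operatorname{dist}^2(\Sigma_t,V)+\eta_t\big(F(V)-F(\Sigma_t)\big)+\eta_t^2\sqrt k\,W_t .
$$

This is (8) without its distance-dependent error. Step 3 of Appendix A.3 therefore applies with $t_0=1$ and without the cubic term. Taking $U$ to be a minimizer within distance $\rho$ of $I$,
$$
\mathbb EF(\Sigma_T)-\min F\le\frac{\rho^2}{\eta T}+4\sqrt2\,W\eta=O\Big(\rho\sqrt{\frac\alpha T}\Big).\qquad∎
$$
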